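# Stable Generation without Stable Pullback: Sharp Bounds on Manifold Margins under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models fall into two groups: those that learn only a generator, and those that also learn a pullback mapping from data to codes. Loss-Sensitive Adversarial Learning belongs to the second group. It uses the distance between codes, the manifold margin, in place of geodesic distance. We show that this can fail for all generators and pullbacks at once, even on data that are easy to generate.

For infinitely many $d$, we construct data produced from $d$ Gaussian variables by a 1-Lipschitz ReLU network of constant depth and linear size. Take any $K$-Lipschitz generator with a Gaussian prior of any dimension, and give the manifold margin weight $K$. Take any pullback consistent with this generator up to a small constant relative error. Then most samples and their random perturbations, at a suitable constant geodesic distance, have margin $\Omega(\sqrt d)$. If $K\le c\sqrt d$ for a small constant $c$, the pullback has Lipschitz constant $\Omega(d/K)$. For $K\ge1$, randomized pullbacks attain both orders on all data with a 1-Lipschitz generator.

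**Keywords:** Manifold margin, Bidirectional GAN, Lipschitz regularization, Covering space, Locally testable code.

## 1 Introduction

A Generative Adversarial Net [10] turns noise into data, but it does not assign a code to a given sample. Bidirectional GANs [7,8], variational autoencoders and normalizing flows add a mapping in the opposite direction. The geometry of their codes is expected to reflect that of the data.

Loss-Sensitive Adversarial Learning (LSAL), due to Edraki and Qi [9], builds this expectation into its objective. It trains a generator $G$, a pullback $Q$ and a loss function together, and treats the distance between codes as an approximation of geodesic distance. Its analysis concerns the consistency of $G$ and $Q$. It leaves open whether any consistent pair has a faithful margin.

The favorable case for this question is that of data produced by a 1-Lipschitz generator, since such data have neither separated modes nor heavy tails. That generator may be hard to invert, but the learner is free to choose another one. Does a stable generator guarantee *some* stable generator with a stable pullback?

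We prove that it does not, and we determine the size of the failure. Priors are Gaussian throughout. The data have $d$ latent variables, and errors are measured relative to the natural scale $\sqrt d$. The learned generator is $K$-Lipschitz, and the manifold margin has weight $K$.

- **The margin fails for every pair.** For infinitely many $d$ there is a data distribution on which every pair with small constant error overestimates geodesic distance by a factor $\Omega(\sqrt d)$ on typical neighboring samples. There is no restriction on $K$, the latent dimension or the architecture. The pullback may be discontinuous or randomized.
- **The two mappings cannot both be stable.** On the same data, $K\le c\sqrt d$ forces $K\operatorname{Lip}(Q)=\Omega(d)$. Hence $\max\{K,\operatorname{Lip}(Q)\}=\Omega(\sqrt d)$ in all cases.
- **These orders are sharp.** For $K\ge 1$ and fixed accuracy, randomized pullbacks attain them for every 1-Lipschitz data generator.

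The hard data manifold is Gaussian space folded by an error-correcting code. A stable pair would unfold it, and so would cut most of Gaussian space into exponentially many equal, separated pieces. Gaussian isoperimetry forbids this.

## 2 Related work

LS-GAN [24] and WGAN [2] impose Lipschitz regularity on the adversary. LSAL [9] combines this with the joint-distribution matching of [7,8].

Known Lipschitz lower bounds address other difficulties. [25] and [27] bound the generator through multimodality and Poincaré constants. Such bounds cannot grow with the dimension when the data have a 1-Lipschitz generator. [5] shows that the bi-Lipschitz constant of a flow diverges as its error tends to zero when the supports differ topologically. [13] studies bi-Lipschitz flows without a uniform bound on the constants. Topological obstructions to autoencoding appear in [3,12], and [16] shows that they disappear after removing a set of arbitrarily small measure. Our bounds grow with the dimension even when a small constant fraction of the data is given up.

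The closest separations between generation and inference are [15] and [21]. The first gives a depth lower bound for layerwise invertible networks with few parameters per layer. The second assumes one-way permutations and finds a fixed generator whose posterior has no small encoder. Our result concerns stability rather than size. It is unconditional and holds for all generators of the data. We know of no earlier separation of this kind.

Several ideas are borrowed. Popa [23] used deformations and cohomology to distinguish Bernoulli actions from certain of their quotients, and our lifting argument is a finite-dimensional relative. Quotients by codes appear in [14], and [11] relates their embeddability to local testability. The codes we need were constructed in [6,20]. We also use the Maurey–Pisier rotation [22], Poisson correlated sampling [1] and exponentially shifted partitions [18].

## 3 The Formulation

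### 3.1 Pullback Mappings and Margins

We write $|\cdot|$ for the Euclidean norm and $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A real sample is $x=G_0(u)$, where $u\sim\gamma_d$ and $G_0:\mathbb R^d\to\mathbb R^D$ is 1-Lipschitz. Its law is $P_X$.

A *pair of weight* $K>0$ consists of

- a $K$-Lipschitz generator $G:\mathbb R^m\to\mathbb R^D$ with prior $\gamma_m$, for any $m$;
- a pullback $Q_\xi:\mathbb R^D\to\mathbb R^m$, jointly Borel in $(x,\xi)$, where the random seed $\xi$ is independent of the data.

A constant seed gives the deterministic pullback of [9]. We put $q=Q_\xi(x)$ and $\operatorname{Lip}(Q)=\sup_\xi\operatorname{Lip}(Q_\xi)$, which may be infinite. The combined margin is
$$\Delta\big((x,z),(x',z')\big)=|x-x'|+K|z-z'|,$$
that is, $\mu=1$ and $\nu=K$ in the notation of [9]. The Lipschitz condition on $G$ says exactly that the manifold margin $K|z-z'|$ never underestimates geodesic distance on the generated manifold. We ask by how much it must overestimate geodesic distance on the data.

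For $0<s\le\sqrt d$, put $t=s/\sqrt d$ and $u'=u\cos t+\tilde u\sin t$, where $\tilde u$ is an independent copy of $u$. We call $x=G_0(u)$ and $x'=G_0(u')$ *$s$-neighbors*, and write $q'=Q_\xi(x')$. Both samples have law $P_X$. Their geodesic distance in $G_0(\mathbb R^d)$ is at most $|u-u'|$, and
$$\mathbb E|u-u'|^2=4d\sin^2(t/2)\le s^2. \tag{1}$$

### 3.2 Learning Objectives

With $z\sim\gamma_m$ independent of $(x,q)$, the loss function of LSAL minimizes
$$\mathcal S(L)=\mathbb E\big[\Delta\big((x,q),(G(z),z)\big)+L(x,q)-L(G(z),z)\big]_+ .$$
If $L$ is 1-Lipschitz for $\Delta$, the bracket is nonnegative. When $\mathbb E|q|<\infty$, Kantorovich–Rubinstein duality therefore shows that the supremum of $\mathcal S(0)-\mathcal S(L)$ over such $L$ is
$$W=\min\ \mathbb E\big[\,|x-G(z)|+K|q-z|\,\big]. \tag{2}$$
Here the minimum is over couplings of $(x,q)$ with $z\sim\gamma_m$. The equality $W=0$ is the consistency $P_{QX}=P_{GZ}$ of [9].

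Let $W^\circ$ be the same minimum with the cost truncated at $\sqrt d$. Then
$$W^\circ\le W,\qquad W^\circ\le\sqrt d\ \mathrm{TV}(P_{QX},P_{GZ}).$$
Our lower bounds assume only that $W^\circ$ is small, so they cover both Wasserstein and total variation errors. Our constructions make $W$ small.

## 4 Theoretical Justification

In this section we construct the hard data and prove the lower bounds.

### 4.1 Folded Generators and their Properties

The following condition says that $G_0$ identifies distant inputs through a symmetry and in no other way, up to small errors.

**Assumption 1.** *There are a finite group $\Gamma$ of orthogonal maps with $G_0\circ g=G_0$ for all $g\in\Gamma$, a $\Gamma$-invariant Borel set $T$ with $\gamma_d(T)\ge1-\tau>0$, and numbers $r>0$ and $0<\rho\le\sqrt d$, such that for all $u,u'\in T$:*

*(i) $|u-gu|>3r$ whenever $g\ne1$;*

*(ii) if $|G_0(u)-G_0(u')|<2\rho$, then $|u-gu'|\le r$ for some $g\in\Gamma$.*

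We obtain such generators from codes. Let $H$ be a binary matrix with $d$ columns and no zero row, and let $\mathcal C=\ker H$ over $\mathbb F_2$. Call $H$ *$(\alpha,\omega)$-testable* if

- each row and each column has at most $\omega$ ones;
- every nonzero codeword has Hamming weight at least $\alpha d$;
- $\operatorname{wt}(Hb)\ge\alpha\operatorname{dist}(b,\mathcal C)$ for every $b\in\mathbb F_2^d$.

Our one deep input is the existence of good locally testable LDPC codes ([20, Theorem 1], and independently [6]). It gives absolute constants $\alpha\in(0,1)$ and $\omega$ and, for infinitely many $d$, an $(\alpha,\omega)$-testable matrix with
$$|\mathcal C|\ge2^{\alpha d}. \tag{3}$$

**Lemma 1.** *For large $d$, every $(\alpha,\omega)$-testable matrix yields a 1-Lipschitz $G_0$ satisfying Assumption 1 with*
$$\Gamma\cong\mathcal C,\quad d\le D\le(\omega+1)d,\quad \tau=O(1/d),\quad r=c_1\sqrt d,\quad\rho=c_2\sqrt d .$$
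*It is a ReLU network of depth $O(1)$ with $O(d)$ nonzero weights. All constants are positive and depend only on $\alpha$ and $\omega$.*

*Proof.* Let $S_j$ be the support of row $j$, and define
$$f_j(u)=\Big(\prod_{i\in S_j}\operatorname{sgn}u_i\Big)\min_{i\in S_j}|u_i|,\qquad F(u)=\big((|u_i|)_i,(f_j(u))_j\big),\qquad G_0=\frac{F}{\sqrt{\omega+1}} .$$
The function $2f_j$ equals the maximum of $\sum_{i\in S_j}\pm u_i$ over choices with an even number of minus signs, minus the maximum over choices with an odd number. So $f_j$ is a ReLU network of bounded size. Its linear pieces are $\pm u_i$, which gives
$$|f_j(u)-f_j(u')|^2\le\sum_{i\in S_j}|u_i-u_i'|^2.$$
Hence $G_0$ is 1-Lipschitz. A codeword acts by reversing the signs on its support, and this preserves $F$.

Let
$$T=\Big\{u:\ \sum_i|u_i|^{-1/3}\le2d,\ \ \sum_iu_i^4\le4d\Big\}.$$
Both summands have finite variance, and their means are less than $2$ and $4$ respectively. Chebyshev's inequality gives $\tau=O(1/d)$. For $u\in T$, $b>0$ and any index set $I$,
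$$\#\{i:|u_i|\le b\}\le2b^{1/3}d,\qquad\sum_{i\in I}u_i^2\le2\sqrt{|I|d}. \tag{4}$$

For (i), take $b=(\alpha/4)^3$. A nonzero codeword reverses at least $\alpha d/2$ coordinates with $|u_i|>b$. Thus $|u-gu|\ge b\sqrt{2\alpha d}$, and $r=b\sqrt{\alpha d}/3$ works.

For (ii), suppose $|F(u)-F(u')|\le\beta^2\sqrt d$ with $\beta\in(0,1)$. If the sign products of $u$ and $u'$ differ on $S_j$, then $|f_j(u)-f_j(u')|\ge\min_{i\in S_j}|u_i|$. By (4), at most $2\omega\beta^{1/3}d$ rows contain an index with $|u_i|\le\beta$. Among the other rows, at most $\beta^2d$ have different sign products.

Testability now gives $g\in\Gamma$ such that $u$ and $gu'$ differ in sign on a set $I$ with $|I|\le3\omega\beta^{1/3}d/\alpha$. Reversing the signs of $u$ on $I$ and then comparing absolute values gives
$$|u-gu'|\le2(4|I|d)^{1/4}+\beta^2\sqrt d .$$
This is at most $r$ when $\beta$ is a small enough constant. Take $\rho=\beta^2\sqrt d/(2\sqrt{\omega+1})$. ∎

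Next we extend the folding to a thick neighborhood of the data. For $u\in T$, let $B_u$ be the open ball of radius $\rho$ about $G_0(u)$. Put $N=\bigcup_{u\in T}B_u$.

**Lemma 2.** *Under Assumption 1 there is a covering space $\widetilde N\to N$ with continuous sections $\sigma_u:B_u\to\widetilde N$, $u\in T$. The sheets over $B_u$ are the disjoint sets $\sigma_{gu}(B_u)$, $g\in\Gamma$. If $|u-u'|\le r$, then $\sigma_u=\sigma_{u'}$ on $B_u\cap B_{u'}$.*

*Proof.* For $y\in N$, let $T_y=\{u\in T:y\in B_u\}$. The relation $|u-u'|\le r$ is an equivalence relation on $T_y$. Indeed, suppose $u,u''\in T_y$ and $|u-u''|\le2r$. By (ii), $|u-gu''|\le r$ for some $g$. Then $|u''-gu''|\le3r$, so $g=1$ by (i).

The group $\Gamma$ acts on the classes, transitively by (ii) and freely by (i). Let $\widetilde N$ consist of the pairs of a point $y\in N$ and a class in $T_y$, and set $\sigma_u(y)=(y,[u])$. The sections $\sigma_u$ and $\sigma_{u'}$ agree on all of $B_u\cap B_{u'}$ if $|u-u'|\le r$, and nowhere otherwise. So the sets $\sigma_u(O)$, with $O\subseteq B_u$ open, form a basis for a topology with the stated properties. ∎

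We will move each code toward a random anchor, and nearby codes should usually share their anchor. The following construction is standard [1].

**Lemma 3.** *For $0<\theta\le\pi/2$ there is a random Borel map $w:\mathbb R^m\to\mathbb R^m$ with countable range such that, for all $q,q'$,*
$$w(q)\sim\mathcal N(q\cos\theta,\ \sin^2\theta\,I),\qquad\Pr[w(q)\ne w(q')]\le|q-q'|\cot\theta .$$
*For $\theta=\pi/2$ the map is constant.*

*Proof.* Let $h_q$ be the stated Gaussian density. Take a unit-rate Poisson process on $\mathbb R^m\times(0,\infty)^2$, with coordinates called location, height and time. Let $w(q)$ be the location of the earliest point under the graph of $h_q$, or $0$ if there is no earliest point. Then $w(q)$ has density $h_q$.

The total variation distance between $h_q$ and $h_{q'}$ is some $\delta\le|q-q'|\cot\theta/\sqrt{2\pi}$. The earliest point under $\max(h_q,h_{q'})$ lies under $\min(h_q,h_{q'})$ with probability $(1-\delta)/(1+\delta)\ge1-2\delta$. In that case $w(q)=w(q')$. ∎

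### 4.2 Main Result on Instability

**Theorem 1.** *There are absolute constants $c,C>0$ and, for infinitely many $d$, a 1-Lipschitz ReLU network $G_0:\mathbb R^d\to\mathbb R^D$ with the following properties. Its depth is at most $C$, it has at most $Cd$ nonzero weights, and $D\le Cd$. Every pair of weight $K$ with $W^\circ\le\varepsilon\sqrt d$ satisfies:*

*(a) For $s$-neighbors and every $\delta>0$,*
$$\Pr\big[K|q-q'|\le\delta^2\sqrt d\,\big]\le e^{-cs^2}+C\Big(\varepsilon+\delta+\frac{1+s^2}{d}\Big).$$

*(b) If $\varepsilon\le c$ and $K\le c\sqrt d$, then $K\operatorname{Lip}(Q)\ge cd$.*

*In particular, $\max\{K,\operatorname{Lip}(Q)\}\ge c\sqrt d$ whenever $\varepsilon\le c$.*

To read (a), take $s$ to be a large constant and $\varepsilon,\delta$ to be small constants. For large $d$, with probability at least $0.99$, the geodesic distance is $O(1)$ while the margin is $\Omega(\sqrt d)$.

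Theorem 1 is a case of the following bound, which applies to every folded generator.

**Theorem 2.** *Under Assumption 1 with $|\Gamma|\ge2$, every pair of weight $K$ satisfies:*

*(a) For $s$-neighbors, $t=s/\sqrt d$ and $0<\lambda\le\rho/2$,*
$$\Pr\big[K|q-q'|\le\lambda\big]\le|\Gamma|^{-\tan^2(t/2)}+\frac{s^2}{r^2}+2\tau+\frac{4W^\circ}{\rho}+5\sqrt{\frac\lambda\rho}.$$

*(b) If $r\ge4$ and $\tau+2(W^\circ+2K)/\rho\le\frac12$, then*
$$K\operatorname{Lip}(Q)\ge\tfrac16\,\rho\sqrt{\log|\Gamma|}.$$

To deduce Theorem 1, apply Lemma 1 to the codes in (3), with $d$ large. Since $\tan^2(t/2)\ge s^2/(4d)$, the first term in Theorem 2(a) is at most $2^{-\alpha s^2/4}$. Take $\lambda=\delta^2\sqrt d$. If this exceeds $\rho/2$, Theorem 1(a) holds trivially for large $C$. Part (b) follows because $\rho\sqrt{\log|\Gamma|}$ has order $d$.

We now prove Theorem 2. The first two steps produce a partition of most of Gaussian space. The last two show that such a partition cannot be stable.

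*Proof.* Fix $\theta\in(0,\pi/2]$. Take the anchors of Lemma 3, independent of the data and the seed. Define
$$\phi(z)=\operatorname{dist}\big(G(z),G_0(T)\big),\qquad p_a(q,w)=\frac{\sin(\theta-a)\,q+\sin(a)\,w}{\sin\theta}\quad(0\le a\le\theta).$$
The function $\phi$ is $K$-Lipschitz, and $\phi(z)<\rho$ exactly when $G(z)\in N$. The path $p_a$ runs from $q$ to $w$, and its coefficient of $q$ lies in $[0,1]$.

With $x=G_0(u)$ and $q=Q_\xi(x)$, call $u$ *good* if
$$u\in T,\qquad|G(q)-x|<\rho/2,\qquad\max_a\phi\big(p_a(q,w(q))\big)<\rho/2. \tag{5}$$

**Step 1:** We show that most inputs are good:
$$\Pr[u\text{ is not good}]\le\tau+2(W^\circ+K\theta)/\rho. \tag{6}$$

Take a coupling that attains $W^\circ$. Extend it to a law of $(u,\xi,z)$, independent of the anchors, and put $e=|x-G(z)|+K|q-z|$. By Lemma 3,
$$v=\frac{w(q)-q\cos\theta}{\sin\theta}$$
is standard Gaussian and independent of $(u,\xi,z)$. Moreover, $p_a(q,w(q))=q\cos a+v\sin a$.

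Compare this path with $z_a=z\cos a+v\sin a$. For each $a$, the point $z_a$ and its velocity $\dot z_a$ are independent standard Gaussians. Since $|\nabla\phi|\le K$ almost everywhere, the variation
$$V=\int_0^\theta\Big|\frac{d}{da}\phi(z_a)\Big|\,da$$
satisfies
$$\mathbb EV=\int_0^\theta\mathbb E|\langle\nabla\phi(z_a),\dot z_a\rangle|\,da\le K\theta.$$
This bound does not involve the latent dimension $m$.

If $u\in T$, then $\phi(z)\le|x-G(z)|$. Hence $|G(q)-x|\le e$, and
$$\phi\big(p_a(q,w(q))\big)\le K|q-z|+\phi(z)+V\le e+V .$$
Since $\rho\le\sqrt d$, an input in $T$ can violate (5) only if $\min(e,\sqrt d)+V\ge\rho/2$. Markov's inequality gives (6).

**Step 2:** Fix the seed and the anchors. We split the good inputs into $|\Gamma|$ Borel pieces of equal Gaussian measure. Two good inputs $u,u'$, with codes $q,q'$, will lie in the same piece whenever
$$|u-u'|\le r,\qquad K|q-q'|\le\rho/2,\qquad w(q)=w(q'). \tag{7}$$

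For each of the countably many anchor values $w$, consider the open set
$$U_w=\{z:\max_a\phi(p_a(z,w))<\rho\}.$$
The map $(z,a)\mapsto G(p_a(z,w))$ is a homotopy inside $N$ from $G|_{U_w}$ to a constant map. A constant map lifts to $\widetilde N$. By the homotopy lifting property, $G|_{U_w}$ has a continuous lift $\widetilde G_w:U_w\to\widetilde N$. Fix one for each $w$.

If $u$ is good, then $q\in U_{w(q)}$ and $G(q)\in B_u$. So there is a unique label $g(u)\in\Gamma$ with
$$\widetilde G_{w(q)}(q)=\sigma_{g(u)u}(G(q)).$$
The label is Borel, because $(u,y)\mapsto\sigma_u(y)$ is continuous by Lemma 2. The pieces are the level sets of the label.

Replacing $u$ by $hu$, with $h\in\Gamma$, changes neither $x$ nor $q$. Thus $hu$ is good and $g(hu)=g(u)h^{-1}$. The group therefore permutes the pieces transitively, and they have equal measure.

Suppose now that good inputs $u,u'$ satisfy (7), and write $w=w(q)$. Every $z$ on the segment from $q$ to $q'$ has $K|z-q|\le\rho/2$. By (5), this gives $z\in U_w$ and $G(z)\in B_u$. The lift $\widetilde G_w$ thus stays in the single sheet $\sigma_{g(u)u}(B_u)$ along the segment.

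At the endpoint, $G(q')\in B_u\cap B_{u'}$. On this intersection $\sigma_{g(u)u}=\sigma_{g(u)u'}$, because $|u-u'|\le r$. Hence $g(u')=g(u)$.

**Step 3:** We prove (a). For the inputs $u,u'$ of $s$-neighbors and any Borel set $A$, Gaussian hypercontractivity [19] gives
$$\Pr[u\in A,\ u'\in A]\le\gamma_d(A)^{2/(1+\cos t)}.$$
Each piece has measure at most $1/|\Gamma|$. Given the seed and the anchors, $u$ and $u'$ therefore lie in a common piece with probability at most
$$|\Gamma|^{1-2/(1+\cos t)}=|\Gamma|^{-\tan^2(t/2)}.$$

If $K|q-q'|\le\lambda$ and the inputs do not lie in a common piece, Step 2 leaves three possibilities.

- One input is not good. This has probability at most twice the bound in (6).
- $|u-u'|>r$. This has probability at most $s^2/r^2$, by (1).
- $w(q)\ne w(q')$ although $|q-q'|\le\lambda/K$. This has probability at most $(\lambda/K)\cot\theta$, by Lemma 3.

Choose $\theta=\min\{\pi/2,\sqrt{\lambda\rho}/K\}$. Then $4K\theta/\rho\le4\sqrt{\lambda/\rho}$ and $(\lambda/K)\cot\theta\le\sqrt{\lambda/\rho}$. Adding the bounds proves (a).

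**Step 4:** We prove (b), assuming that $\Lambda=K\operatorname{Lip}(Q)$ is finite. Take $\theta=\pi/2$, so that all codes share one anchor. By (6), we can fix a seed and an anchor for which the good inputs have measure at least $1/2$.

Put $p=1/|\Gamma|$. Each piece has measure at least $p/2$. By (7), distinct pieces are at distance at least
$$b=\min\{r,\ \rho/(2\Lambda)\}.$$
Their open $b/2$-neighborhoods are disjoint, so one of these neighborhoods has measure at most $p$.

Gaussian isoperimetry [4] states that the $h$-neighborhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma_d(A))+h)$. Therefore
$$\Phi\big(\Phi^{-1}(p/2)+b/2\big)\le p\le\tfrac12 .$$
For $y\le0$ we have the standard Mills-ratio bound $(\log\Phi)'(y)\ge\frac12\sqrt{\log(1/\Phi(y))}$. Integrating it over the interval of length $b/2$ starting at $\Phi^{-1}(p/2)$ gives
$$b\le\frac{4\log2}{\sqrt{\log|\Gamma|}}<4\le r .$$
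Thus $b=\rho/(2\Lambda)$, and (b) follows from $8\log2<6$. ∎

A separation already occurs without the codes in (3). Let $H$ be the edge–vertex incidence matrix of a bounded-degree expander. It is testable, and its only codewords are the two constant words. Up to scaling, the generator of Lemma 1 then outputs $|u_i|$ at each vertex and $\frac12(|u_i+u_j|-|u_i-u_j|)$ at each edge. This network has one hidden layer and forgets only a global sign. Still, Theorem 2(b) gives $K\operatorname{Lip}(Q)=\Omega(\sqrt d)$ whenever $W^\circ$ and $K$ are at most small multiples of $\sqrt d$.

## 5 Matching Constructions

We now show that the orders in Theorem 1 are the worst possible.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every 1-Lipschitz $G_0:\mathbb R^d\to\mathbb R^D$ and every $K\ge1$, there is a pair of weight $K$, with $m=d$ and a randomized pullback, such that*
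$$W\le\varepsilon\sqrt d,\qquad K\operatorname{Lip}(Q)\le C_\varepsilon d,\qquad\mathbb E\,K|q-q'|\le C_\varepsilon s\sqrt d\quad\text{for all $s$-neighbors}.$$
*Suppose also that, for all $\delta>0$, every ball of radius $\delta\sqrt d$ has $P_X$-measure at most $(C_0\delta)^d$. Then for $K=1$ the pullback can be deterministic, with $C_\varepsilon$ depending also on $C_0$.*

The data of Theorem 1 meet the extra condition, because $(|u_i|)_i$ has density at most one. The last inequality shows that the instability in Theorem 1(a) cannot be forced at $s=o(1)$. Taking $K=\sqrt d$ shows that the bound on $\max\{K,\operatorname{Lip}(Q)\}$ is sharp.

*Proof.* It suffices to obtain $W=O(\varepsilon\sqrt d)$ with an absolute implied constant.

**Step 1:** We treat $K=1$, keeping $G=G_0$. Let $R=\sqrt d/\varepsilon$, and let $\bar z$ denote the projection of $z$ onto the ball of radius $R$ about the origin. Choose an $\varepsilon\sqrt d$-net $a_1,\dots,a_n$ of this ball with $2\le n\le(3/\varepsilon^2)^d$. For $z\sim\gamma_d$,
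$$\mathbb E|z-\bar z|\le d/R=\varepsilon\sqrt d,\qquad\mathbb E\min_j|z-a_j|\le2\varepsilon\sqrt d. \tag{8}$$

Following [18], take independent exponential shifts $E_j$ with mean $\ell=\varepsilon\sqrt d/(1+\log n)$. Then $\mathbb E\max_jE_j\le\varepsilon\sqrt d$. Let $j(x)$ be the first index minimizing $b_j(x)=|x-G_0(a_j)|-E_j$. By (8),
$$\mathbb E|x-G_0(a_{j(x)})|\le3\varepsilon\sqrt d. \tag{9}$$

Put $\psi_j=\min_{i\ne j}b_i-b_j$ and $h=\varepsilon^2\ell$. For fixed $x$, conditioning on the other shifts gives
$$\Pr[\psi_j(x)\ge h]\ge e^{-h/\ell}\Pr[\psi_j(x)\ge0].$$
Summing over $j$ yields $\Pr[\psi_{j(x)}(x)<h]\le\varepsilon^2$.

Given the shifts, draw independent points $z_j$ from $\gamma_d$ conditioned on $j(G_0(z))=j$. Set $z_j=0$ if that event is null. The seed consists of the shifts and these points. Define
$$Q_\xi(x)=\sum_j\min\{1,[\psi_j(x)]_+/h\}\,\bar z_j .$$
Each term is $2R/h$-Lipschitz, and at most one term is nonzero at any point. Hence
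$$\operatorname{Lip}(Q)\le4R/h=4(1+\log n)/\varepsilon^4\le C_\varepsilon d .$$

Couple $(x,q)$ with $z=z_{j(x)}$. Given the shifts, $(z,j(x))$ has the same law as $(u,j(x))$. Thus $z\sim\gamma_d$, and two applications of (9) give $\mathbb E|x-G_0(z)|\le6\varepsilon\sqrt d$. Also $\mathbb E|q-z|\le\varepsilon\sqrt d+R\varepsilon^2$. So $W\le8\varepsilon\sqrt d$.

For every seed, $Q_\xi\circ G_0$ takes values in finitely many lines. Its derivative has rank at most one almost everywhere, and so has Hilbert–Schmidt norm at most $C_\varepsilon d$. Along $u\cos a+\tilde u\sin a$, $0\le a\le t$, position and velocity are independent standard Gaussians. Integration gives
$$\mathbb E|q-q'|\le C_\varepsilon d\,t=C_\varepsilon s\sqrt d .$$

**Step 2:** We trade stability of the generator for stability of the pullback. Let $y$ be standard normal, and choose $M$ with $\mathbb E[|y|-M]_+^2\le\varepsilon^2$. Put $k=K\varphi(M)$. For $\zeta\in\mathbb R$ and $J\in\mathbb Z$, define
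$$f(\zeta)=\operatorname{clip}_{[-M,M]}\Phi^{-1}\big(\operatorname{dist}(k\zeta,2\mathbb Z)\big),\qquad\chi_J(\zeta)=\frac{J+\Phi((-1)^J\zeta)}{k}.$$
Then $f$ is $K$-Lipschitz, $\chi_J$ is $1/k$-Lipschitz, and $f\circ\chi_J=\operatorname{clip}_{[-M,M]}$.

Let $J$ have the law of $\lfloor ky\rfloor$ and be independent of $y$. The density of $\chi_J(y)$ is the average of $\varphi$ on each interval $[i/k,(i+1)/k)$. Its total variation distance from the normal law is at most $\frac1{2k}\int|\varphi'|\le1/k$.

The two laws give equal mass to each interval. So we can couple $\chi_J(y)$ with a standard normal $y^*$ that lies in the same interval and equals it with probability at least $1-1/k$. Then
$$K^2\,\mathbb E|\chi_J(y)-y^*|^2\le\frac1{k\,\varphi(M)^2},\qquad\mathbb E|f(y^*)-y|^2\le2\varepsilon^2+\frac{8M^2}{k}.$$
For $K$ above some threshold $K_\varepsilon\ge1$, these are at most $\varepsilon^2$ and $4\varepsilon^2$.

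Take $Q$ and $z$ from Step 1, run with accuracy $\varepsilon\varphi(M)$. Apply this coupling independently to each coordinate of $z$, obtaining $z^*\sim\gamma_d$. Add the integers $J_i$ to the seed. Use the generator $G_0\circ f$ and the pullback $\chi_J\circ Q$, with $f$ and $\chi_J$ acting coordinatewise.

The coupling with $z^*$ gives $W\le(8+1+2)\varepsilon\sqrt d$. Since $K\operatorname{Lip}(\chi_J)\le1/\varphi(M)$, both stability bounds follow from Step 1. For $K\le K_\varepsilon$, use Step 1 directly with accuracy $\varepsilon/K_\varepsilon$.

**Step 3:** We remove the seed under the extra condition. Run Step 1 with a smaller accuracy $\varepsilon'$. Given the shifts, let $p_j=P_X\{x:j(x)=j\}$. For a fixed seed, $z_{j(x)}$ has law $\pi_\xi=\sum_jp_j\delta_{z_j}$. Hence
$$\mathbb E_\xi\,W(G_0,Q_\xi)\le8\varepsilon'\sqrt d+2\,\mathbb E\,W_1(\pi_\xi,\gamma_d),$$
where $W_1$ is the Euclidean Wasserstein distance.

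Given the shifts, $\pi_\xi$ has mean $\gamma_d$. Round both measures to the net for accuracy $\varepsilon$. By (8), this costs at most $4\varepsilon\sqrt d$ on average. The remaining cost is at most $\sqrt d/\varepsilon$ times the $\ell_1$ distance between the rounded measures.

Write $p_j=p_j'+p_j''$, where $p_j'$ is the mass of the part of cell $j$ within $\sqrt{\varepsilon'd}$ of $G_0(a_j)$. Then $p_j'\le(C_0\sqrt{\varepsilon'})^d$, and (9) gives $\mathbb E\sum_jp_j''\le3\sqrt{\varepsilon'}$. By independence of the $z_j$ and Cauchy–Schwarz, the expected $\ell_1$ distance is at most
$$\mathbb E\Big[\Big((3/\varepsilon^2)^d\sum_j(p_j')^2\Big)^{1/2}+2\sum_jp_j''\Big]\le\Big(\frac{3C_0\sqrt{\varepsilon'}}{\varepsilon^2}\Big)^{d/2}+6\sqrt{\varepsilon'} .$$
For small $\varepsilon'$, depending only on $\varepsilon$ and $C_0$, this is at most $\varepsilon^2$. Some seed therefore has $W=O(\varepsilon\sqrt d)$. The stability bounds of Step 1 hold for every seed. ∎

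## 6 Consequences

In this section the data are those of Theorem 1, and $c'>0$ is a sufficiently small absolute constant.

### 6.1 Flows and One-Step Diffusion Models

Let $y=x+\sigma\xi$, where $\xi\sim\gamma_D$ is independent of $x$ and $0<\sigma\le c'$. These noisy data have a smooth positive density and a 2-Lipschitz generator.

**Corollary 1.** *Suppose the law of $\Psi(y)$ is within $c'$ of $\gamma_m$ in total variation, and $\mathbb E|G(\Psi(y))-y|\le c'\sqrt d$. Then*
$$\max\{\operatorname{Lip}(G),\operatorname{Lip}(\Psi)\}\ge c'\sqrt d .$$

*Proof.* Put $Q_\xi(x)=\Psi(x+\sigma\xi)$, and couple $\Psi(y)$ maximally with the prior. For any weight $K\ge\operatorname{Lip}(G)$, this gives $W^\circ\le2c'\sqrt d+\sigma\sqrt D$. Apply Theorem 1. ∎

With $\Psi=G^{-1}$, the corollary covers every normalizing flow that fits the noisy data within $c'$ in total variation.

It also covers the probability-flow encoder of a diffusion model. Let $p_t$ be the density of $e^{-t}x+\sigma_t\xi$, where $\sigma_t^2=1-(1-\sigma^2)e^{-2t}$. The encoder follows the vector field $-y-\nabla\log p_t(y)$. Its Jacobian is at most
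$$(\sigma_t^{-2}-1)I=\Big(\frac{d}{dt}\log\sigma_t\Big)I.$$
So the encoder is $1/\sigma$-Lipschitz at every horizon, as in [17], and its output approaches $\gamma_D$ in total variation.

Fix $\sigma$, and take $d$ large and the horizon long enough. Every one-step decoder of this encoder with mean error at most $c'\sqrt d$, such as a consistency model [26], then has Lipschitz constant $\Omega(\sqrt d)$.

### 6.2 $L_1$ Margins

The experiments in [9] use the $L_1$ norm for both margins. The trade-off persists in that norm.

**Corollary 2.** *Let $G$ be $\kappa$-Lipschitz for the $L_1$ norms, with $\kappa\sqrt m\le c'd$. Suppose some coupling of $(x,q)$ with $z\sim\gamma_m$ has*
$$\mathbb E\big[\|x-G(z)\|_1+\kappa\|q-z\|_1\big]\le c'd.$$
*Then the $L_1$ Lipschitz constant of $Q$ is at least $c'd/\kappa$.*

*Proof.* Give the data space the norm $\|\cdot\|_1/\sqrt D$, for which $G_0$ remains 1-Lipschitz. For $u,u'\in T$, the vector $a=F(u)-F(u')$ satisfies $\|a\|_4=O(d^{1/4})$. Since $|a|\le\|a\|_1^{1/3}\|a\|_4^{2/3}$, Assumption 1 holds in the new norm with $\rho$ still of order $\sqrt d$.

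Replace the manifold margin by $\kappa\|\cdot\|_1/\sqrt D$. Lemma 2 and Steps 1, 2 and 4 of Theorem 2 hold for any two norms between which $G$ does not increase distances. The Euclidean latent norm enters only through the bound on $|\nabla\phi|$, which is now $\kappa\sqrt{m/D}\le c'\sqrt d$. Step 4 gives the claim. ∎

## 7 Conclusion

A stable generator does not guarantee a stable generator–pullback pair with a Gaussian prior. At small fixed accuracy, the manifold margin can be forced to overestimate geodesic distance by a factor of order $\sqrt d$ on typical neighbors. For $1\le K\le c\sqrt d$, the best achievable product $K\operatorname{Lip}(Q)$ has worst-case order exactly $d$ when randomized pullbacks are allowed. For larger $K$ we have only shown that it lies between the orders $\sqrt d$ and $d$.

The obstruction applies to norm distances between individual codes. In our example, the distance between the orbits $\Gamma u$ and $\Gamma u'$ is at most $|u-u'|$. Margins that compare whole sets of codes, and priors with nontrivial topology, are therefore not ruled out.
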